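# Cutoff for Sampling from a Moment Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis, Holmes and Shahshahani computed the conditional law of $n$ points of $[0,1]$ given their first $m$ power sums. They proposed a Gibbs sampler for it and showed that its moves join any two points of a connected component. We find the mixing time of this sampler, with the exact leading constant, for every $m$. Started at data from any alternative of finite entropy, the unordered sample mixes in total variation within $(1+o(1))\max\{1,\frac1{2\lambda}\}\frac{n\log n}{m+1}$ steps. Here $\lambda$ is the spectral gap of an integral operator on $[0,1]$. The constant cannot be improved.

## 1. Introduction

A conditional test of fit compares the data with other data sets having the same sufficient statistics. In a continuous family these form a manifold, and one draws from it by a Markov chain started at the data. One needs to know how long to run the chain, and the answer must remain valid when the model is false.

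**Example 1A: Neyman's Family.** Fix $m\ge1$ and put
$$k=m+1,\qquad T(y)=(y,\dots,y^m),\qquad S(x)=\sum_iT(x_i).$$
Consider the densities proportional to $e^{\theta\cdot T}$ on $[0,1]$. Neyman's smooth test uses $m=4$. For each $v$ interior to the convex hull of $T([0,1])$, exactly one member $\mu_v$ gives $T$ the mean $v$. By Theorem 1 of Diaconis, Holmes and Shahshahani [DHS], the law $\pi_{n,s}$ of a sample given $S=s$ is proportional to area measure divided by the Jacobian of $S$.

The Gibbs sampler of [DHS, Section 4] picks $k$ coordinates uniformly at random. It redraws them from their conditional law given their own power sums, which lives on a curve. We study this exact update, not its Metropolis variant. If the normalizing constant on the curve is $0$ or $\infty$, the step does nothing. Propositions 4 and 5 of [DHS] show that such moves, together with permutations, join any two points of a component of the manifold. They give no rate, and irreducibility is left as a conjecture.

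We allow one uniform random permutation at the end, so only the unordered sample matters. Let $d_n(x,j)$ be the total variation distance to $\pi_{n,S(x)}$ after $j$ steps from $x$ and this permutation. With $x_1,\dots,x_k$ independent of law $\mu_v$, define
$$\lambda(v)=\inf_g\ \frac1k\,E\operatorname{Var}\Big(\sum_{i=1}^kg(x_i)\,\Big|\,S\Big).\tag{1.1}$$
The infimum is over unit vectors of $L^2(\mu_v)$ orthogonal to the polynomials of degree at most $m$.

**Theorem 1.** *Let the empirical measures of $x^{(n)}\in[0,1]^n$ converge weakly to a density $\nu$ with $\int\nu\log\nu<\infty$. Put $u=\int T\nu$. Then $\lambda=\lambda(u)>0$. Set*
$$\rho=\min\{1,2\lambda\},\qquad t_n=\frac{n\log n}{k\rho}.$$

*(a) For every $\epsilon\in(0,1)$, $\ d_n(x^{(n)},\lceil(1+\epsilon)t_n\rceil)\to0$.*

*(b) If $\lambda\ge\frac12$, then $d_n(x^{(n)},\lfloor(1-\epsilon)t_n\rfloor)\to1$ for every $\epsilon\in(0,1)$. If $\lambda<\frac12$, this holds for some sequence whose empirical measures converge to $\mu_u$.*

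*Remarks*

1. The starting points are deterministic and may have ties. The hypothesis holds almost surely for independent draws from $\nu$. Some hypothesis is necessary (Example 1B below).
2. The two obstructions to mixing are untouched coordinates and a slowly relaxing statistic $\sum g(x_i)$. The second can dominate. For $m=1$ and $u\to0$, the rescaled law tends to the exponential, and a quadratic $g$ in (1.1) gives $\limsup\lambda\le\frac13$.

### Related Literature

The closest mixing results have one conservation law. Smith [S] proved order $n\log n$ on the simplex, and Pillai and Smith [PS] proved it for Kac's walk on the sphere. Jain and Mizgerd [JM] proved cutoff for Kac's walk from a coordinate vector. Caputo, Quattropani and Sau [CQS] proved Wasserstein cutoff for exchange models. In these chains a step is a random linear map, which is not so here.

For spectral gaps of conservative chains see [CCL] and [C]. Even a gap of order $1/n$ says nothing about a point start, and gives only $O(n^2)$ steps from a density of size $e^{Cn}$. Caputo and Morellini [CM] prove entropy inequalities uniform in $n$ for discrete spin exchange. For power sums on the whole line, connectedness of the ordered level sets is due to Arnold, Givental and Kostov; see [K]. We know of no earlier total variation bound from a point for the present sampler with $m\ge2$.

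Several devices below are borrowed. Revealing coordinates one at a time is the martingale method of Lu and Yau [LY]. Telescoping the correlations that remain after conditioning is the method of Raghavendra and Tan [RT]. A related argument gives sharp defective log-Sobolev inequalities for mean-field measures in [MF]. Section 3 differentiates the limiting flow as in [MM]. The determinant count in Section 5 is familiar from linear bandits [DHK].

Section 2 collects tools, and Section 3 controls the empirical measure. Section 4 proves an entropy inequality with constant $\rho$. Section 5 shows that most coordinates acquire a joint density in $O(n)$ steps. Section 6 proves Theorem 1.

## 2. Definitions and Tools

Throughout, $\mu=\mu_u$ and $n$ is large. Constants $C,c>0$ do not depend on $n$. The constant in $O(\delta)$ depends only on $m$ and $u$. We write $\|\cdot\|$ for the $L^1$ norm of a measure, $D(\cdot|\cdot)$ for relative entropy, and $\phi(r)=r\log r-r+1$. Neighborhoods of $\mu$ are weak neighborhoods.

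### 2.1 Conditional Measures

For smooth $\Psi$, let $\sigma_\Psi$ be area measure divided by the Jacobian, on the part of $\{\Psi=0\}$ where $\Psi$ is a submersion. Where the equations can be solved for coordinates $z''$ in terms of the others $z'$, the area formula gives $\sigma_\Psi=dz'/|\det\partial\Psi/\partial z''|$. Hence, where $\Psi(a,b)$ is a submersion in $b$ and $\Phi(a)$ is a submersion,
$$\sigma_\Psi=da\;\sigma_{\Psi(a,\cdot)}(db),\qquad \sigma_{(\Phi,\Psi)}=\sigma_\Phi(da)\,\sigma_{\Psi(a,\cdot)}(db).\tag{2.1}$$

Let $\sigma_{N,s}$ be this measure for $S-s$ on $(0,1)^N$, and let $Z_N(s)$ be its mass. Then $\pi_{N,s}=\sigma_{N,s}/Z_N(s)$. Ties are null, because $e_i-e_j$ is tangent to the manifold wherever $x_i=x_j$. So (2.1) shows that any $j\ge m$ coordinates, given the others, have law $\pi_{j,s'}$ for the appropriate $s'$. Write $\Pi_A$ for redrawing the coordinates in $A$ from this law, and $\Pi=\Pi_{[k]}$.

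If $y$ consists of $m$ distinct points of $(0,1)$, then $Z_m(S(y))=1/|\Delta(y)|$, where $\Delta$ is the Vandermonde product. Elsewhere $Z_m=0$. Thus $Z_m$ is lower semicontinuous.

**Lemma 1.** *There is a closed ball $V$ about $u$ with the following property, uniformly for $v\in V$ and large $N$. Under $\pi_{N,Nv}$, the density of $j$ coordinates with respect to $\mu_v^j$ is at most $C$ if $j\le N/2$, and is $1+O(1/N)$ if $j\le k$. The density $p_N$ of $S$ under $\mu_v^N$ satisfies $p_N(Nv)\asymp N^{-m/2}$.*

*Proof.* By van der Corput's lemma, the characteristic function of $T$ is $O(|\xi|^{-1/m})$, uniformly in $v$. So large convolution powers are bounded, and $Z_N=Z_m*Z_{N-m}$ is continuous. The Edgeworth expansion [BR, Theorem 19.2] states that $N^{m/2}p_N(Nv+\sqrt Nz)$ is a Gaussian density times $1+N^{-1/2}P(z)$, with $P$ an odd polynomial, up to a uniform error $O(1/N)$. Its Fourier proof is uniform on $V$. Apply it to the density in question, which is $p_{N-j}(Nv-S(x_1,\dots,x_j))/p_N(Nv)$. ∎

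### 2.2 One Step

For $x\in[0,1]^k$ let $P(t)=\prod(t-x_i)$, with critical points $\tau_1,\dots,\tau_m$. The tuples with the same power sums are the roots of $P+c$, in any order. The $c$ giving $k$ distinct roots in $(0,1)$ form an open interval, determined by the signs of $P+c$ at $0,\tau_1,\dots,\tau_m,1$. The map from roots to coefficients has Jacobian $|\Delta|$. So a step draws $c$ from this interval with density proportional to
$$|\Delta|^{-1}=k^{-k/2}\prod_j|P(\tau_j)+c|^{-1/2}.\tag{2.2}$$
Each output coordinate has Lebesgue density $q(y|s)=Z_m(s-T(y))/Z_k(s)$.

Call $x$ *regular* if its coordinates are distinct, at most one lies in $\{0,1\}$, and $P(0),P(1),P(\tau_1),\dots,P(\tau_m)$ are distinct. This is an open condition.

**Lemma 2.** *(a) For every $a\in[0,1]$, almost every $(a,x_2,\dots,x_k)$ is regular.*

*(b) At regular points, $Z_k(S(x))$ is positive, finite and continuous. The law of $c$ and the density $q(\cdot|S(x))$ are continuous there in $L^1$.*

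*(c) Given $\delta>0$, there are $M$ and a neighborhood of $\mu$ such that, for $\nu'$ in it and every $a$, the following event has $\nu'^m$-probability above $1-\delta$:*
$$(a,x_2,\dots,x_k)\text{ is regular},\quad x_2,\dots,x_k\in(0,1),\quad q(a|S)<M.\tag{2.3}$$

*Proof.* (a) The condition on the values of $P$ is the nonvanishing of a polynomial in its coefficients. It is unchanged by adding a constant to $P$, so it is unaffected by requiring $P(a)=0$. It holds over $\mathbb C$ for $t^k-kb^mt$ with $b$ large, so the polynomial is not zero.

(b) The interval is nonempty and its endpoints move continuously. The singularities of (2.2) are distinct and integrable. This gives the claims on $Z_k$ and $c$. The claim on $q$ follows from lower semicontinuity of $Z_m$ and Scheffé's argument.

(c) The sets (2.3) are open, so their probabilities are lower semicontinuous in $(a,\nu')$. At $\nu'=\mu$ these increase to $1$ as $M\to\infty$. Now use compactness of $[0,1]$. ∎

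**Example 1B: How Not To Start.** Let $m\ge3$, and let $x\in(0,1)^n$ take exactly $\lceil k/2\rceil$ values. Its moments are interior, since no nonzero nonnegative polynomial of degree at most $m$ has that many zeros in $(0,1)$. But every block has a triple root or two double roots. By (2.2), $Z_k$ is then $0$ or $\infty$, and the chain never moves.

### 2.3 The Constant λ

**Lemma 3.** *If $g\in L^2$ and $\sum_{i\le k}g(x_i)$ is a.e. a function of $S$, then $g$ is a polynomial of degree at most $m$. If $f$ is a probability density and $\prod_{i\le k}f(x_i)$ is a.e. a function of $S$, then $f$ is some $\mu_v$.*

*Proof.* In the second case put $w(S(y))=\prod_{j\le m}f(y_j)$, for distinct $y_j\in(0,1)$. Then $f(x)w(z-T(x))$ is a.e. a function of $z$, where defined. Fix $x_0$ and a point $z_0$ in the support of $w$. Integrate against a smooth bump at $z_0+T(x_0)$. This shows that, near $x_0$, the product of $f$ with a smooth positive function is constant. By connectedness $f$ is smooth and positive, and we put $g=\log f$. In the first case the same integration shows that $g$ is smooth.

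Differentiating in $c$ now gives $\sum_ig'(x_i)/P'(x_i)=0$. So all $m$th divided differences of $g'$ vanish. ∎

Let $\mathcal K(a,y)\mu(dy)$ be the law of one output when one input is $a$ and the others are independent of law $\mu$. The kernel $\mathcal K$ is symmetric and positive semidefinite. For $g$ of mean zero,
$$\tfrac1kE\operatorname{Var}\big(\textstyle\sum g(x_i)\,|\,S\big)=\langle g,(I-k\mathcal K)g\rangle .\tag{2.4}$$
In particular $k\mathcal K$ fixes the centered polynomials of degree at most $m$.

**Lemma 4.** *The operator $\mathcal K$ is compact on $C[0,1]$ and on $L^2(\mu)$, and the densities $\mathcal K(a,\cdot)$ are uniformly integrable. The function $\lambda(v)$ is positive and continuous. If $\lambda<1$, the infimum (1.1) is attained at a continuous $g$ with $k\mathcal Kg=(1-\lambda)g$.*

*Proof.* By Lemma 2, $a\mapsto\mathcal K(a,\cdot)$ is continuous into $L^1$. This gives uniform integrability and compactness on $C[0,1]$. By Schur's test, the part of the kernel above a high level has small norm on $L^2$ and $L^\infty$. The rest is a bounded kernel. So $\mathcal K$ is compact on $L^2$, and eigenfunctions with nonzero eigenvalue are bounded, hence continuous. Positivity and attainment follow from (2.4) and Lemma 3.

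Finally, $\lambda(v)$ is an infimum of ratios of squared distances to subspaces that do not depend on $v$. Continuity follows because $d\mu_{v'}/d\mu_v\to1$ uniformly as $v'\to v$. ∎

## 3. The Empirical Measure

**Proposition 1.** *Under the hypothesis of Theorem 1, let $\mathcal N$ be a neighborhood of $\mu$. There is $C$ such that, with probability at least $1-e^{-cn}$, the empirical measure lies in $\mathcal N$ at all steps between $Cn$ and $n^2$.*

*Proof.* Let $Q(\nu_1,\dots,\nu_k)$ be the law of a random output when the inputs are independent with laws $\nu_i$. Put $Q\nu=Q(\nu,\dots,\nu)$. The equation $\dot\nu=Q\nu-\nu$ is a polynomial differential equation in the Banach space of measures. Its flow $W_t$ preserves probability measures and the mean of $T$. Iterating Duhamel's formula gives Wild's sum: $W_t\nu$ is a mixture of $\nu$, with weight $e^{-t}$, and of iterates of $Q$ along finite trees.

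*Continuity.* Suppose the arguments of $Q$ converge weakly to densities. By Lemma 2(b), its values converge in norm. By induction over trees, if $\nu_j$ converges weakly to a density $\nu$, then
$$\|(W_t\nu_j-e^{-t}\nu_j)-(W_t\nu-e^{-t}\nu)\|\to0.\tag{3.1}$$

*Stability.* On measures of mass zero, the linearization at $\mu$ is the adjoint of $k\mathcal K-I$. By Lemma 4, its spectrum on the measures annihilating $1$ and $T$ lies in $[-1,-\lambda]$. The nonlinear remainder takes values in this subspace. The complementary component, a polynomial times $\mu$, is constant in time. Duhamel's formula therefore gives
$$\|W_t\nu'-\mu\|\le Ce^{-ct}+C\,|\textstyle\int T\nu'-u|\tag{3.2}$$
for $\|\nu'-\mu\|$ small. By (3.1) with $\nu=\mu$ and one large $t$, (3.2) holds on a whole weak neighborhood $\mathcal N_0$.

*Attraction.* Superadditivity of entropy and data processing give $kD(Q(\nu_1,\dots,\nu_k)|\mu)\le\sum D(\nu_i|\mu)$. So, with $f_t=W_t\nu$, the entropy $h(t)=D(f_t|\mu)$ is finite and nonincreasing. More precisely,
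$$kD(Qf|\mu)\le D(\Pi f^{\otimes k}|\mu^k)=kD(f|\mu)-D(f^{\otimes k}|\Pi f^{\otimes k}).$$
By Duhamel's formula and convexity, $h(t)-h(t+1)\ge c\int_t^{t+1}D(f_s^{\otimes k}|\Pi f_s^{\otimes k})\,ds$. Hence the integrand tends to zero along a sequence. A weak limit point $f$ of that sequence has finite entropy, and $f^{\otimes k}=\Pi f^{\otimes k}$ by Lemma 2(b). Lemma 3 gives $f=\mu$. Thus $W_t\nu\in\mathcal N_0$ for some $t$.

*Approximation.* Let $\hat\nu_j$ be the empirical measure after $j$ steps. One step changes it by at most $2k/n$ in norm, with conditional mean $\frac kn(Q\hat\nu_j-\hat\nu_j)+O(n^{-2})$. For bounded $g$ and bounded $t$, the function $U(t,\nu')=\int g\,dW_t\nu'$ has bounded first and second derivatives. So $U(t-kj/n,\hat\nu_j)$ has increments $O(1/n)$ with conditional means $O(n^{-2})$. By Azuma's inequality, for $O(n)$ steps $\int g\,d\hat\nu_j$ follows the flow from $\hat\nu_0$ to any fixed accuracy, except with probability $e^{-cn}$.

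By this and (3.1), the chain is in $\mathcal N_0$ after some $O(n)$ steps. We may assume $\mathcal N\subset\mathcal N_0$. For large fixed $t$, (3.2) shows that from $\mathcal N_0$ the chain is in $\mathcal N$ at all lags between $tn$ and $2tn$, except with probability $e^{-cn}$. Iterate. ∎

## 4. An Entropy Inequality

Let $\pi=\pi_{n,s}$, and let $F$ be a symmetric probability density with respect to $\pi$. Write $\operatorname{Ent}F=\int F\log F\,d\pi$. For any law $G$ on at least $k$ coordinates put
$$J(G)=D(G|\Pi G)+D(\Pi G|G),$$
and let $J(F)=J(F\pi)$. If steps occur at Poisson rate $n/k$, entropy is dissipated at rate $nJ(F)/k$.

Fix $y^*\in(0,1)^m$ with distinct coordinates, and put $z^*=S(y^*)$. Choose $r_0$ so that $S$ has a smooth local inverse $y(z)$ on $|z-z^*|\le4r_0$. Choose disjoint closed intervals $I_j\subset(0,1)$ about the $y_j^*$ whose product lies in $y(\{|z-z^*|\le r_0\})$. Call a configuration *poor* if some $I_j$ holds less than a fraction $\kappa=\frac12\min_j\mu(I_j)$ of its coordinates. After shrinking $V$, Lemma 1 and Hoeffding's inequality give $\pi(\text{poor})\le e^{-cn}$ for $s/n\in V$.

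**Proposition 2.** *For each small $\delta>0$ there are $C,\epsilon_0>0$ and a ball $V_\delta$ about $u$ with the following property. If $s/n\in V_\delta$ and $F\le e^\Lambda$, then*
$$\operatorname{Ent}F\le CnJ(F)+\delta+Cn\Lambda\int_{\rm poor}F\,d\pi.\tag{4.1}$$
*If moreover $\Lambda\le\epsilon_0n$, then*
$$\operatorname{Ent}F\le\frac{nJ(F)}{k(\rho-\delta)}+\delta.\tag{4.2}$$

### 4.1 Larger Blocks

Put $F_N=\Pi_{[N]}F$ and $\operatorname{Ent}_NF=\int F\log(F/F_N)\,d\pi$.

**Lemma 5.** *For fixed $K\ge k$, $\ \operatorname{Ent}_KF\le C_KJ(F)+\int_{\rm poor}(\Lambda F+1)\,d\pi$.*

*Proof.* Let $R_0,\dots,R_w$ be the consecutive $m$-sets following $[K]$, with $(w+1)r_0\ge2K\sqrt m$. Let $\mathcal A$ be the event that every $x_{R_l}$ lies in $\prod I_j$.

The conditional entropy on $[K]$ is a symmetric function of the other coordinates. If these put at least $\kappa n-K$ points in each $I_j$, a random relabeling of them lies in $\mathcal A$ with probability at least $c$. All remaining configurations are poor, and they contribute at most $\int_{\rm poor}\phi(F)\,d\pi$. So it suffices to bound the contribution of $\mathcal A$ by $CJ(F)$.

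Fix the coordinates beyond $r=K+(w+1)m$, leaving a measure $\sigma=\sigma_{r,s'}$ that charges $\mathcal A$. Put $z_l=S(x_{R_l})-z^*$. Use the coordinates $\xi$ outside $R_0$ as a chart, with $x_{R_0}=y(z^*+z_0)$. Where $|z_0|\le4r_0$, the measure $\sigma$ is comparable to $d\xi$.

Let $\Omega\supset\mathcal A$ be the set where $x_{R_l}=y(z^*+z_l)$ and $|z_l|\le2r_0$ for all $l$. For each $x_{[K]}\in[0,1]^K$, the slice of $\Omega$ is convex in the $z_l$. By the choice of $w$, it contains the point where all $z_l$ are equal. So $\Omega$ is connected.

Take a fixed fine grid in $[0,1]^{r-m}$, and consider the cubes of twice the mesh whose relative interiors meet $\Omega$. On each of them $|z_0|\le4r_0$. Their number is bounded, and any two are joined by a chain of such cubes, consecutive ones sharing a grid cell.

For a cube $B$ let $c_B$ be the Lebesgue mean of $F$, and let $e_B=\int_Bc_B\phi(F/c_B)\,d\xi$. Entropy tensorizes over the coordinate directions of $B$. On a segment it equals $\inf_c\int c\,\phi(F/c)$, and $\Pi_{R_0\cup\{i\}}F$ is constant on segments in direction $i$. Hence
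$$e_B\le C\Theta,\qquad\Theta=\sum_{i\in[r]\setminus R_0}\int F\log\frac F{\Pi_{R_0\cup\{i\}}F}\,d\sigma .$$
Since $\int_B(\sqrt F-\sqrt{c_B})^2\le e_B$, the chains give $(\sqrt{c_*}-\sqrt{c_B})^2\le C\Theta$ for $c_*=\max_Bc_B$. As $\phi(t)\le2(1-\sqrt t)^2$ for $t\le1$,
$$\int_Bc_*\phi(F/c_*)\,d\xi=e_B+|B|\,c_*\phi(c_B/c_*)\le C\Theta .$$
The contribution of $\mathcal A$ is at most $\int_{\mathcal A}c_*\phi(F/c_*)\,d\sigma\le C\Theta$. Integrate over the fixed coordinates. By symmetry, each term of $\Theta$ gives $\operatorname{Ent}_kF\le J(F)$. ∎

### 4.2 One Block

Let $G$ be a symmetric density on $[0,1]^k$. Let $f$ be its one-coordinate marginal and $v$ the mean of $T$ under $f$. Take densities with respect to $\mu_v^k$ and $\mu_v$. Put $I(G)=D(G|f^{\otimes k})$. For $L\ge2$, split
$$D(f|\mu_v)=D^-+D^+,\qquad D^+=\int f(\log f-L)_+\,d\mu_v .$$
Let $j(a,b)=|a-b|\min\{|\log(a/b)|,L\}$. The integrand $\phi(f)-f(\log f-L)_+$ of $D^-$ lies between $(\sqrt f-1)^2$ and $j(f,1)$. In particular $D^-\le2L$.

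Let $x$ have law $\mu_v^k$, and let $x'$ be its update. Then $J(G)=\frac12E[(G(x)-G(x'))\log(G(x)/G(x'))]$. Splitting the logarithm at $L$ and using Jensen's inequality gives
$$J(G)\ge J^-(G)+(1-e^{-L})J^+(G),\tag{4.3}$$
where
$$J^-(G)=\tfrac12E\,j(G(x),G(x')),\qquad J^+(G)=\int G\Big(\log\frac G{\Pi G}-L\Big)_+d\mu_v^k .$$

**Lemma 6.** *Given $\delta$ and $L$, there are $\eta,C>0$ such that $\|f\mu_v-\mu\|\le\eta$ implies $J^-(G)\ge k(\rho-\delta)D^--CI(G)$.*

*Proof.* The function $\chi(a,b)=j(a^2,b^2)^{1/2}$ is homogeneous of degree one and Lipschitz. Also $\|\sqrt G-\sqrt{f^{\otimes k}}\|_2^2\le I(G)$. So $J^-(G)\ge(1-\delta)J^-(f^{\otimes k})-CI(G)$, and it suffices to treat $G=f^{\otimes k}$.

Put $h=\sqrt f-1$ and $a=\|h\|_2$. Let $a\to0$ and $v\to u$. The set $B=\{|h|>\sqrt a\}$ has measure at most $a$. We have $\sqrt G=1+\sum h(x_i)+O(a^2)$ in $L^2$. If $z,\tilde z$ are two different variables among the $2k$ coordinates of $x$ and $x'$, then
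$$E[h(z)^2;\ \tilde z\in B]=o(a^2).\tag{4.4}$$
This follows from independence, or from uniform integrability of $\mathcal K$.

Consider the event that $z$ is the only variable in $B$. By (4.4), we may there replace $\chi(\sqrt{G(x)},\sqrt{G(x')})$ by $\chi(1+h(z),1)$, with $L^2$ error $o(a)$. When no variable is in $B$, we may replace it by $\chi(1+Y,1+Y')\ge2|Y-Y'|$. Here $Y=\sum h_0(x_i)$, $Y'=\sum h_0(x_i')$ and $h_0=h1_{B^c}$. Using (4.4) again to remove the restrictions on the other variables,
$$J^-(G)\ge k\int_Bj(f,1)\,d\mu_v+4E\operatorname{Var}(Y|S)-o(a^2).$$

Since $2h+h^2$ is orthogonal to $1$ and $T$, the projection of $h_0$ on their span is $O(a^{3/2})$. The middle term is therefore at least $4k\lambda(v)\|h_0\|_2^2-o(a^2)$. Off $B$ we have $\phi(f)=(2+o(1))h_0^2$. Thus $J^-(G)\ge k\rho D^--o(a^2)$. Since $D^-\ge a^2$, the lemma follows. ∎

### 4.3 Proof of Proposition 2

We prove the bounds with $O(\delta)$ in place of $\delta$. Choose constants in this order:

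- $M$ from Lemma 2(c), then $L$ large;
- $\eta\le\delta$ from Lemma 6;
- a small ball $V'$ about $u$, interior to $V$, on which $\|\mu_v^k-\mu^k\|\le\eta/8$, and the ball $V_\delta$ of half its radius;
- $K$ large, then $\epsilon_1$ small, then $\epsilon_0$ small.

Let $x$ have law $F\pi$. Put $\mathcal F_N=\sigma(x_{N+1},\dots,x_n)$ and $v_N=S(x_{[N]})/N$, which is $\mathcal F_N$-measurable. Given $\mathcal F_N$, let $f_N$, $G_N$ and $\tilde G_N$ be the laws of the first $1$, $k$ and $K$ coordinates. By symmetry, $T$ has mean $v_N$ under $f_N$. Write
$$D_N=D(f_N|\mu_{v_N})=D_N^-+D_N^+,\qquad I_N=I(G_N),\qquad B_N=D(\tilde G_N|\Pi_{[K]}\tilde G_N).$$
By data processing, $EJ(G_N)\le J(F)$ and $EB_N\le\operatorname{Ent}_KF$.

*Step 1: stopping.* Let $\tau$ be the largest $N\ge K$ with $v_N\notin V'$, or $K$ if there is none. For a fixed configuration in random order, $v_N$ is a reverse martingale. By Doob's inequality, $\tau>K$ then has probability at most $C/K$. Also $E|v_\tau-v_n|\le CK^{-1/2}$.

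Put $\mathcal R=E\log(F/F_\tau)$. On $\{\tau=N\}$, the integral of $F\log(F/F_N)$ is at most that of $\phi(F)$. Since $\phi(F)$ is symmetric,
$$\mathcal R\le\operatorname{Ent}_KF+\int_{\tau>K}\phi(F)\,d\pi\le\operatorname{Ent}_KF+\frac CK\operatorname{Ent}F.\tag{4.5}$$

By Lemma 1 and Pinsker's inequality, for $N>\tau$ the entropy of $f_N$ relative to the marginal of $\pi_{N,Nv_N}$ is at most $D_N+C\sqrt{D_N}/N+C/N^2$. The chain rule gives
$$\operatorname{Ent}F\le\mathcal R+(1+\delta)E\sum_{N>\tau}D_N+\frac CK.\tag{4.6}$$

*Step 2: correlations.* Put $\ell_N=D(f_N|\mu_{v_n})$. By symmetry and the chain rule, $I_N=\sum_{i=1}^{m}E[\ell_{N-i}-\ell_N|\mathcal F_N]$. The event $\{N>\tau\}$ lies in $\mathcal F_N$, so the sum telescopes:
$$E\sum_{N>\tau}I_N\le k\,E\sum_{i=0}^m\ell_{\tau-i}=k\,ED(G_\tau|\mu_{v_n}^k)\le k\mathcal R+CK^{-1/2}.\tag{4.7}$$
For the last inequality, note that $v_\tau\in V$. By Lemma 1, the $k$-coordinate marginal of $\pi_{\tau,\tau v_\tau}$ has log-density at most $C(|v_\tau-v_n|+1/K)$ with respect to $\mu_{v_n}^k$.

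*Step 3: a rough bound.* We claim that for $N>\tau$,
$$D_N\le C\,(J(G_N)+B_N+I_N).\tag{4.8}$$
Given $\mathcal F_N$ and $x_1$, the mean $v_K$ is close to $v_N$ with probability close to one. This is Chebyshev's inequality for sampling without replacement. Take $w=(\log f_N(x_1)-L)_+1_{\{v_K\in V\}}$. The variational formula for entropy and Lemma 1 give
$$B_N\ge\int w\,d\tilde G_N-\int(e^w-1)\,d\Pi_{[K]}\tilde G_N\ge\tfrac12D_N^+-\frac{Ce^{-L}}{L-1}D_N .$$
Here we used $\int_{f>e^L}f\,d\mu_v\le D(f|\mu_v)/(L-1)$. For large $L$ we get $D_N\le2D_N^-+4B_N$.

If $f_N$ is within $\eta$ of $\mu$, Lemma 6 bounds $D_N^-$. Otherwise $B_N\ge\eta^2/8$ by Pinsker's inequality, because the marginal of $\Pi_{[K]}\tilde G_N$ is within $\eta/2$ of $\mu$ by Lemma 1. Since $D_N^-\le2L$, (4.8) follows.

The constants in (4.5)–(4.8) do not depend on $K$. Sum (4.8), take $K$ large to absorb the term $(C/K)\operatorname{Ent}F$, and apply Lemma 5. This proves (4.1).

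*Step 4: the sharp bound.* Let $F\le e^{\epsilon_0n}$ and $N>\max\{\tau,\epsilon_1n\}$. Given $\mathcal F_N$, the first $\lfloor N/2\rfloor$ coordinates have density at most $Ce^{\epsilon_0n}/F_N$ with respect to a power of $\mu_{v_N}$. The logarithm of this quantity bounds $\log f_N$. By superadditivity, it also bounds $\lfloor N/2k\rfloor D(G_N|\mu_{v_N}^k)$. The same holds for $N-1$.

Since $E[1/F_N]\le1$, both $F_N$ and $F_{N-1}$ exceed $e^{-\epsilon_0n}$ except with probability $2e^{-\epsilon_0n}$. When they do, $G_N$ and $G_{N-1}$ are within $\eta$ of $\mu^k$, provided $\epsilon_0$ is small. The bound on $\log f_N$ has second moment $O(n^2)$. So, by Cauchy–Schwarz, the exceptional event contributes only $e^{-cn}$ to the expectations below.

Let $\mathcal A_i$ be the event that $q(x_i|S(x_{[k]}))<M$ and that $f_N(x_l)\le e^L$ for all other $l\le k$. Put
$$w=\sum_{i\le k}(\log f_N(x_i)-L)_+1_{\mathcal A_i}.$$
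At most one term is nonzero. For all $a,b,w\ge0$ we have $a(\log(a/b)-L)_+\ge aw-be^L(e^w-1)$. On every curve,
$$e^L\,\Pi(e^w-1)\le CM\int_{f_N>e^L}f_N\,d\mu_{v_N}\le\delta D_N,$$
by the choice of $L$. Therefore $J^+(G_N)\ge\int w\,dG_N-\delta D_N$.

By symmetry, the law of $x_2,\dots,x_k$ given $\mathcal F_N$ and $x_1$ is a marginal of $G_{N-1}$, with $x_1$ in the role of $x_N$. Off the exceptional event, Lemma 2(c) and Markov's inequality give $\mathcal A_1$ conditional probability $1-O(\delta)$. So $w$ has expectation at least $k(1-O(\delta))$ times that of $D_N^+$, up to $e^{-cn}$. Combining this with (4.3) and Lemma 6,
$$k(\rho-O(\delta))\,E[D_N;N>\tau]\le J(F)+C\,E[I_N;N>\tau]+e^{-cn}.$$

In (4.6), use this bound for $N>\epsilon_1n$ and (4.8) for $N\le\epsilon_1n$. Apply (4.5), (4.7) and Lemma 5, whose last term is now exponentially small. For $K$ large,
$$(1-\delta)\operatorname{Ent}F\le\Big(\frac n{k(\rho-O(\delta))}+C_K'(\epsilon_1n+1)\Big)J(F)+\delta .$$
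Taking $\epsilon_1\le\delta/C_K'$ proves (4.2). ∎

## 5. From a Point to a Density

The law of the chain has infinite entropy at all times. We now isolate a part with finite entropy.

**Proposition 3.** *Assume the hypothesis of Theorem 1, and let $\beta>0$. After a deterministic number $O(n)$ of steps, and conditionally on an event of probability $1-o(1)$, the following holds. There is a $\sigma$-field $\mathcal G$ of past events that determines a set of at most $\beta n$ coordinates and their values. Given $\mathcal G$, the other $r$ coordinates have density at most $e^{Cn\log n}$ with respect to $\pi_{r,s'}$, where $s'$ is their vector of power sums.*

### 5.1 A Rigid Set of Steps

Wait until Proposition 1 applies, and then take $N=Hn$ further steps, for a large integer $H$. Cut the history of each coordinate at the steps that update it, and call the pieces *edges*. There are $n+kN$ edges, and each edge $e$ carries a value $z_e$. Each step has $k$ incoming and $k$ outgoing edges. *Slice $t$* consists of the $n$ edges present after step $t$.

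Call a step *good* if its input lies in a fixed compact set of regular points, and its $2k$ values together with $0$ and $1$ are $\gamma$-separated. Call it *bad* otherwise. By Lemma 2, we can choose the compact set, $\gamma$ and $\mathcal N$ so that, with high probability, an arbitrarily small fraction of the steps is bad. We can also make the fraction of $k$-tuples in each slice that are not $\gamma$-separated arbitrarily small.

In this section, "polynomial" means polynomial of degree less than $m$, evaluated on edges at $z_e$. For a set $\mathcal Z$ of edges, let $U(\mathcal Z)$ be the set of good steps with all their edges in $\mathcal Z$. Let $b_t(\mathcal Z)$ count the edges of slice $t$ outside $\mathcal Z$. The *residual* of a function $a$ on $\mathcal Z$ is the maximum, over steps in $U(\mathcal Z)$, of its sup-distance from the polynomials on the edges of that step.

**Lemma 7.** *For small $\beta>0$ the constants can be chosen so that, with high probability, there is $\mathcal Z$ with $b_N(\mathcal Z)\le\beta n$ and $U(\mathcal Z)\neq\emptyset$ having the following property. Every function on $\mathcal Z$ is within $n^C$ times its residual of a single polynomial.*

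*Proof.* Call $\mathcal Z$ *closed off $X$* if every step outside $X$ with at least $m$ edges in $\mathcal Z$ has all its edges in $\mathcal Z$. We choose $\alpha$ small, then $H$ large, then $\delta_1$ small. Then we arrange that at most $\delta_1n/2$ steps are bad, and that at most a fraction $\alpha/8$ of the tuples in each slice is not separated. Finally we put $\Gamma=n^A$, with $A$ large.

*Step 1: one slice controls all slices.* With high probability the following holds for all $\mathcal Z$ and $X$. Suppose $\mathcal Z$ is closed off $X$, the set $X$ contains the bad steps, $|X|\le\delta_1n$, and some $b_t(\mathcal Z)\le\alpha n$. Then
$$b_N(\mathcal Z)\le\beta n,\qquad\sum_tb_t(\mathcal Z)\le n^2,\qquad|U(\mathcal Z)|\ge N-n.\tag{5.1}$$

To see this, fix $t$, $X$ and a set $B$ of at most $\alpha n$ coordinates. Run forward from $t$, changing $B$ as follows. A step outside $X$ that meets $B$ once removes that coordinate. A step that is in $X$, or meets $B$ at least twice, adds all its coordinates. If $B$ starts as the set of coordinates whose edges are outside $\mathcal Z$, it always contains that set.

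Let $Y$ count the steps outside $X$ that meet $B$ at least twice. While $|B|\le\beta n$, a step meets $B$ once with probability at least $k|B|/2n$, and at least twice with probability at most $k^2\beta|B|/n$. So outside $X$,
$$E\,e^{\Delta|B|+\Delta Y}\le e^{-|B|/4n}.$$
By the supermartingale inequality, $|B|+Y+\sum|B|/4n$, summed over the steps so far, stays below $\beta n$ except with probability $e^{-(\beta-\alpha-k\delta_1)n}$. The blocks are independent and uniform, so the same holds running backward from $t$. For small $\alpha$ and $\delta_1$, there are at most $e^{\beta n/4}$ choices of $(t,X,B)$. Take a union bound. Every step outside $X\cup U(\mathcal Z)$ is counted by $Y$ in one of the two runs, so (5.1) follows.

*Step 2: small residual forces agreement on many slices.* With high probability, for every set $X'$ of at most $n$ steps containing the bad ones, at least $N/2$ slices have the following property. Suppose $|a|\le1$ on all edges, and $a$ is within $\Gamma^{-3}$ of a polynomial at each step outside $X'$. Then $a$ is within $\Gamma^{-1/3}$ of one polynomial on all but $\alpha n/2$ edges of the slice.

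First, the expected number of increasing chains of $d+1$ steps, each sharing a coordinate with the last, is at most $\binom N{d+1}(k^2/n)^d$. This tends to zero for $d=\lceil\log n\rceil$. So we may assume there is no such chain.

Fix any $X'$ of size at most $n$. Introduce a variable for each edge of slice $0$ and each output of a step in $X'$. These form a vector $\xi$ of dimension at most $(k+1)n$. At other steps with separated inputs, define linear forms in $\xi$ on the outputs by interpolating from the first $m$ inputs. At the remaining steps use zero. By the bound on chains, all these forms have norm at most $n^{A_0}$, with $A_0$ independent of $A$.

For an ordered separated $k$-tuple in a slice, its *check* $c$ is the last form minus its interpolation from the first $m$. Let $\mathsf M_t=I+\Gamma^4\sum cc^{\mathsf T}$, summed over the checks of the steps outside $X'$ up to time $t$. Call a check in slice $t$ *new* if $c^{\mathsf T}\mathsf M_t^{-1}c>\Gamma^{-2}$. Adding a new check multiplies the determinant by more than $\Gamma^2$. Since $\mathsf M_N$ has norm at most $\Gamma^5$, fewer than $3(k+1)n$ new checks are ever added.

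Suppose that in at least $N/2$ slices a fraction $\alpha/8$ of the tuples has a new check. Then at least $N/2-n$ steps outside $X'$ each add a new check with conditional probability at least $\alpha/8$. By Chernoff's bound, the probability that this happens and fewer than $3(k+1)n$ are added is at most $e^{-c\alpha Hn}$. For large $H$ this beats the at most $(eH)^n$ choices of $X'$.

In each of the other slices, some ordered $m$-tuple has all but $\alpha n/4$ of its completions separated and not new. Given $a$, let $\xi$ list its values on the variables. The forms reproduce $a$ to within $n^{A_0+1}\Gamma^{-3}$, after enlarging $A_0$ if necessary. So $\xi^{\mathsf T}\mathsf M_t\xi\le\Gamma$. By Cauchy–Schwarz, $|c(\xi)|\le\Gamma^{-1/2}$ for checks that are not new. The polynomial interpolating $a$ on the $m$-tuple therefore has the required property.

*Step 3: pruning.* Begin with $\mathcal Z$ the set of all edges and $X$ the set of bad steps. We shrink $\mathcal Z$ while keeping the hypotheses of Step 1.

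Suppose the conclusion fails with $n^C=\Gamma^3$. Then some $a$ on $\mathcal Z$ has distance $1$ from the polynomials and residual below $\Gamma^{-3}$. Subtract the nearest polynomial, so that $|a|\le1$, and extend $a$ by zero. Apply Step 2 with $X'$ the complement of $U(\mathcal Z)$. By (5.1), at most $2n/\alpha<N/2$ slices have $b_t>\alpha n/2$. So there are a slice $t$ and a polynomial $p$ such that the sets
$$\mathcal Z_i=\{e\in\mathcal Z:\ |a_e-p(z_e)|\le C_0^i\,\Gamma^{-1/3}\}$$
all satisfy $b_t(\mathcal Z_i)\le\alpha n$. By interpolation, we can choose $C_0=C_0(\gamma)$ so that a step of $U(\mathcal Z)$ with $m$ edges in $\mathcal Z_i$ has all its edges in $\mathcal Z_{i+1}$.

The set $\mathcal Z\setminus\mathcal Z_i$ is nonempty for $i\le\log\Gamma/(4\log C_0)$, and has size $O(n)$. For large $A$ it cannot shrink by a fixed factor at each of these indices. So some such $i$ satisfies
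$$|\mathcal Z_{i+1}\setminus\mathcal Z_i|\le\frac{\delta_1}{4(1+kH)}\,|\mathcal Z\setminus\mathcal Z_i| .$$
Replace $\mathcal Z$ by $\mathcal Z_i$, and add to $X$ the steps incident to $\mathcal Z_{i+1}\setminus\mathcal Z_i$. The new $\mathcal Z$ is closed off the new $X$. The removed sets are disjoint, so at most $\delta_1n/2$ steps are added to $X$ over all rounds. Thus Step 1 applies again. Each round removes an edge, so the procedure ends, and it ends with the required set. ∎

### 5.2 Proof of Proposition 3

We may assume that $\beta$ is small. Let $U=U(\mathcal Z)$. Every edge of $\mathcal Z$ touches $U$, since otherwise its indicator would contradict Lemma 7. Let $y$ list the values on the final edges leaving $U$. There are $r\ge(1-\beta)n$ of them, and they include a point of each $I_j$. Let $z$ list the values on edges with both ends in $U$, and let $\zeta$ list all other values.

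For $t\in U$, let $\Psi_t(y,z)$ be $S$ of the outputs minus $S$ of the inputs. Then $\sum_t\Psi_t=S(y)-s'$. Let $\Psi'$ omit one step $t_0$. A covector for $\Psi'$ is a family of polynomials $p_t=\theta_t\cdot T'$ with $p_{t_0}=0$. The transpose of $\partial\Psi'/\partial z$ sends it to the differences $p_t(z_e)-p_{t'}(z_e)$ over edges $e$ from $t$ to $t'$. Apply Lemma 7 to the function $a_e=p_t(z_e)$, where $t\in U$ is an end of $e$. It shows that $\partial\Psi'/\partial z$ is onto, with least singular value at least $n^{-C}$. The same holds for the derivative of $S(y)$, and hence for that of $\Psi$.

Now fix the configuration in slice $0$, the blocks and a candidate set $U$. Let $\Omega_U$ be the event that the steps of $U$ are good and these singular value bounds hold. Define $\Omega'_U$ in the same way, halving $\gamma$ and the bounds and slightly enlarging the compact set. On $\Omega'_U$, the law of the trajectory has the form
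$$\varpi(d\zeta)\;\prod_{t\in U}Z_k(S_t)^{-1}\;\sigma_\Psi(dy,dz)\tag{5.2}$$
for some measure $\varpi$, where $S_t$ is the value of $S$ on block $t$.

This follows by induction over steps. A step outside $U$ involves only $\zeta$. A step in $U$ adds its constraint, by the second rule of (2.1). The first rule then splits off Lebesgue measure on those of its outputs that belong to $\zeta$. That rule applies because every subfamily of $\Psi$ is a submersion in $(y,z)$.

The product in (5.2) lies between $e^{-Cn}$ and $e^{Cn}$. The first two derivatives of $\Psi$ are polynomially bounded in $n$. By the implicit function theorem, on balls of radius $n^{-C'}$ about points of $\Omega'_U$, the level sets of $\Psi$ and of $\Psi'(y,\cdot)$ are graphs of slope at most one over their tangent spaces. The Jacobians there lie between $n^{-Cn}$ and $n^{Cn}$. So each such ball has mass between $e^{-Cn\log n}$ and $e^{Cn\log n}$.

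If $\zeta$ is compatible with $\Omega_U$, one such ball lies in $\Omega'_U$. The normalizing constant in (5.2) is then at least $e^{-Cn\log n}$. For fixed $y$, the range of $z$ is covered by $e^{Cn\log n}$ balls. By (2.1), $\sigma_\Psi=\sigma_{r,s'}(dy)\,\sigma_{\Psi'(y,\cdot)}(dz)$, and $Z_r\le C$. Hence, given $\zeta$ and $\Omega'_U$, the density of $y$ with respect to $\pi_{r,s'}$ is at most $e^{Cn\log n}$.

Finally choose the first $U$, in a fixed order, for which $\Omega_U$ holds and $r\ge(1-\beta)n$. There are at most $2^N$ candidates. So, except with probability $1/n$, the choice made has conditional probability at least $2^{-N}/n$ given its $\zeta$ and $\Omega'_U$. Conditioning on it multiplies the density by at most $n2^N$. Let $\mathcal G$ record slice $0$, the blocks, $U$ and $\zeta$. ∎

## 6. The Mixing Time

### 6.1 The Upper Bound in Continuous Time

Fix a small $\delta$. Take $M$ from Lemma 2(c), and $V_\delta,\epsilon_0$ from Proposition 2. Choose $\beta\le\delta$ and $\mathcal N$ small enough that Lemma 2(c) applies on $\mathcal N$. We also require that deleting at most $2\beta n$ coordinates leaves the mean of $T$ in $V_\delta$, and does not make a configuration with empirical measure in $\mathcal N$ poor.

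Apply Proposition 3 with $\delta\beta$ in place of $\beta$. Call the revealed coordinates *pinned* and the others *free*. From then on, let steps occur at Poisson rate $n/k$, and reveal information by the following rules.

- If a block has no pinned coordinate, reveal nothing.
- Otherwise call the step an *encounter*. Reveal its time and the pinned coordinates involved.
- If an encounter involves just one pinned value $a$ and (2.3) holds, reveal only this fact. All $k$ outputs become free.
- At any other encounter, reveal the inputs and outputs, and pin all $k$ outputs.

Shuffle the free coordinates at the start and after each encounter. This does not affect the unordered sample. Let $b_t$ be the number of pinned coordinates. Let $F_t$ be the symmetric conditional density of the $r=n-b_t$ free ones with respect to $\pi_{r,s'}$. Between encounters $\sup F_t$ does not increase. While $b_t\le\beta n$, entropy is dissipated between encounters at rate $(1-O(\delta))\,rJ(F_t)/k$.

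**Lemma 8.** *While $b_t\le\beta n$, an encounter increases the conditional expectation of $\operatorname{Ent}F_t$ by at most $C$. It multiplies that of $\sup F_t$ by at most $C$.*

*Proof.* Let $\mathcal A$ be the event that the outputs become free, and let $p$ be its conditional probability. Suppose first that $F=1$. Compare the law of the $r+1$ new free coordinates on $\mathcal A$ with $\pi_{r+1,s'+T(a)}$. Under both, the block has the same conditional law given the others. By (2.1), the ratio of the densities of the others is
$$\frac{Z_m(S-T(a))}{Z_k(S)}\cdot\frac{Z_{r+1}(s'+T(a))}{Z_r(s')}\le CM,$$
by (2.3) and Lemma 1.

For general $F$, the new density on $\mathcal A$ is therefore at most $CM\sup F/p$. By data processing, $p$ times its entropy is at most $\int_{\mathcal A}F\log F\,d\pi+p\log(CM/p)$.

Off $\mathcal A$ we condition on the free inputs. If $\bar F$ is their marginal density, the new density is $F/\bar F$. This case contributes at most $\sup F$ to the expected supremum. Its contribution to the expected entropy is $\int_{\mathcal A^c}(F\log F-\bar F\log\bar F)\,d\pi\le\int_{\mathcal A^c}F\log F\,d\pi+1$. ∎

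We consider only times $t\le\log^2n$. By Proposition 1, the empirical measure stays in $\mathcal N$ except with probability $e^{-cn}$. Encounters occur at rate at most $b_t$. By Lemma 2(c), while the empirical measure is in $\mathcal N$ and $b_t\le\beta n$, the drift of $b_t$ is at most $-(1-O(\delta))b_t$. By Lemma 8, $\sup F_t$ divided by $C^{\#\text{encounters}}$ is a supermartingale until $b_t>\beta n$.

*First stage.* Stop if $b_t>\beta n$ or $\sup F_t>e^{n^2}$. By the supermartingale inequality, this has probability at most $\delta+o(1)$. Let $\bar b(t)$ and $h(t)$ be the expectations of $b_t$ and $\operatorname{Ent}F_t$ on the event that we have not stopped. By (4.1) and Lemma 8, in the integrated sense,
$$\bar b'\le-(1-O(\delta))\bar b+e^{-cn},\qquad h'\le-ch+C\bar b+C .$$
Also $h(0)\le Cn\log n$. So at time $\delta\log n$, both $\bar b$ and $h$ are at most $n^{1-2c_1}$, for some $c_1>0$.

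At this time, condition on the following event. We have not stopped, $b_t\le n^{1-c_1}$, and $\log F_t\le n^{1-c_1}$ at the current point; moreover this last inequality has conditional probability at least $\frac12$ given what is revealed. By Markov's inequality, the event has probability at least $1-\delta-o(1)$. The new conditional density is at most $2\exp(n^{1-c_1})$.

*Second stage.* Restart the clock. Now stop if $b_t>\beta n$ or $\sup F_t>e^{\epsilon_0n/2}$. The expected number of further encounters is $O(n^{1-c_1})$, so stopping has probability $o(1)$. By (4.2),
$$h'\le-(\rho-O(\delta))h+C\bar b+\delta,\qquad \bar b(t)\le ne^{-(1-O(\delta))t}+e^{-cn},\qquad h(0)\le n .$$

Fix $\epsilon>0$, and take $\delta$ small compared with $\epsilon$. Recall that $\rho\le1$. When the total time of the two stages is $(1+\epsilon)\rho^{-1}\log n$, we have $\bar b=o(1)$ and $h=O(\delta)$. So with high probability nothing is pinned. By Pinsker's inequality, the shuffled chain is then within $O(\sqrt\delta)$ of $\pi_{n,s}$.

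### 6.2 Discrete Time

Let $\nu_j$ be the shuffled law $j$ steps after the initial $O(n)$ steps. Let $p_j$ be the Poisson weights with mean $t=(1+\epsilon)t_n$. We have shown that $\bar\nu=\sum p_j\nu_j$ is within $\omega=O(\sqrt\delta)$ of $\pi$.

Write $\bar\nu\wedge\pi=w\bar\nu$ with $0\le w\le1$. Then $w\nu_j\le\pi/p_j$ and $\sum p_j\|\nu_j-w\nu_j\|\le\omega$. So for some $j_0$ with $|j_0-t|\le\sqrt t$, the law $\nu_{j_0}$ is within $O(\omega)$ of a subprobability density bounded by $C\sqrt t$. This density has $L^2(\pi)$ norm at most $Ct^{1/4}$.

The transition operator $\mathsf P$ is an average of orthogonal projections, so its spectrum lies in $[0,1]$. Hence $\mathsf P^l-\mathsf P^{l+i}$ has norm at most $i/l$. Put $l=\lceil\epsilon t\rceil$. The laws $\nu_{j+l}$ with $|j-t|\le t^{2/3}$ are then within $O(\omega)+Ct^{1/4+2/3-1}$ of each other. Their Poisson average is within $\omega+o(1)$ of $\pi$. So each is within $O(\sqrt\delta)+o(1)$ of $\pi$.

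Distance to $\pi$ is nonincreasing in the number of steps, and $\delta$ and $\epsilon$ are arbitrary. This proves Theorem 1(a). ∎

### 6.3 The Lower Bound

After $\lfloor(1-\epsilon)(n/k)\log n\rfloor$ steps, the expected number of untouched coordinates is asymptotic to $n^\epsilon$. Their indicators are negatively correlated. So with high probability the sample still contains one of its starting values. This event is null under $\pi_{n,s}$, which proves (b) for $\lambda\ge\frac12$.

Let $\lambda<\frac12$, and take $g$ from Lemma 4. Put $\eta=1/\log n$. Draw the starting coordinates independently from $(1+\eta g)\mu$, under which $T$ has mean $u$. Run the chain at rate $n/k$, and let $\mathsf L_t$ be its law, averaged over the start.

The law of $S$ has entropy $O(\log n)$ relative to its law under $\mu^n$. Indeed, its density is bounded. By tilting and Lemma 1, the density under $\mu^n$ at $nv$ is at least $cn^{-m/2}e^{-Cn|v-u|^2}$ for $v\in V$. The remaining values of $S$ have probability $e^{-cn}$ and log-likelihood ratio $O(n)$.

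Given $S$, the initial density with respect to $\pi_{n,S}$ is at most $e^{C\eta n}$, and the chain preserves this bound. Apply (4.2), with $\delta<\lambda$, on each manifold with $S/n\in V_\delta$. The other manifolds contribute $e^{-cn}$. We obtain
$$D(\mathsf L_t|\mu^n)\le n\eta^2e^{-(2\lambda-\delta)t}+C\log n.\tag{6.1}$$

Let $\Phi=n^{-1}\sum g(x_i)$. The generator applied to $\Phi$ is a bounded $U$-statistic of order $k$. Since $k\mathcal Kg=(1-\lambda)g$, its Hoeffding decomposition under $\mu$ is $-\lambda\Phi+R$. Here $R$ is a sum of bounded, completely degenerate $U$-statistics $U_j$ of orders $2\le j\le k$. These satisfy $\mu^n(n^{j/2}|U_j|>z)\le Ce^{-cz^{2/j}}$ [AG, Proposition 2.3]. Hence $\int e^{cn|R|}d\mu^n\le C$, and the variational formula for entropy gives
$$E|R_t|\le C\,(D(\mathsf L_t|\mu^n)+1)/n .$$

Now
$$e^{\lambda t}\Phi_t=\Phi_0+\int_0^te^{\lambda s}R_s\,ds+\mathcal M_t,$$
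where $\mathcal M_t$ is a martingale of variance at most $Ce^{2\lambda t}/n$. Take $t=(1-\epsilon)\log n/(2\lambda)$. By (6.1), the integral has mean absolute value at most $C\eta^2+Cn^{-1/2}\log n=o(\eta)$. Also $\mathcal M_t=o(\eta)$ and $\Phi_0=\eta+o(\eta)$ in probability. So with high probability the chain lies in
$$\mathcal B=\{\Phi\ge\tfrac12\eta\,n^{-(1-\epsilon)/2}\}.$$

By Hoeffding's inequality, $\mu^n(\mathcal B)\le\exp(-c\eta^2n^\epsilon)$. The mixture $E\,\pi_{n,S}$ has entropy $O(\log n)$ relative to $\mu^n$, so it gives $\mathcal B$ probability $o(1)$. Therefore, for all but $o(1)$ of the starting points, the distance at time $t$ is $1-o(1)$. By monotonicity and Poisson concentration, the same holds after $\lfloor(1-2\epsilon)t_n\rfloor$ steps.

The law of the start does not depend on $\epsilon$, and its empirical measure tends to $\mu$ in probability. A diagonal choice gives one deterministic sequence that works for every $\epsilon$. This proves Theorem 1(b). ∎

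## References

[AG] M. Arcones and E. Giné. Limit theorems for U-processes. *Ann. Probab.* 21 (1993).

[BR] R. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions.* Wiley, 1976.

[C] P. Caputo. On the spectral gap of the Kac walk and other binary collision processes. *ALEA* 4 (2008).

[CCL] E. Carlen, M. Carvalho and M. Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Math.* 191 (2003).

[CM] P. Caputo and M. Morellini. Kac's program and relative entropy decay for nonlinear spin-exchange dynamics. arXiv:2511.05223.

[CQS] P. Caputo, M. Quattropani and F. Sau. A universal cutoff phenomenon for mean-field exchange models. arXiv:2506.12816.

[DHK] V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT* (2008).

[DHS] P. Diaconis, S. Holmes and M. Shahshahani. Sampling from a manifold. arXiv:1206.6913.

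[JM] V. Jain and C. Mizgerd. Total variation cutoff for Kac's walk on the sphere. arXiv:2607.13401.

[K] V. Kostov. On the geometric properties of Vandermonde's mapping and on the problem of moments. *Proc. Roy. Soc. Edinburgh A* 112 (1989).

[LY] S. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.* 156 (1993).

[MF] *The mean-field limit of the log Sobolev constant.* arXiv:2612.41399.

[MM] S. Mischler and C. Mouhot. Kac's program in kinetic theory. *Invent. Math.* 193 (2013).

[PS] N. Pillai and A. Smith. Kac's walk on $n$-sphere mixes in $n\log n$ steps. *Ann. Appl. Probab.* 27 (2017).

[RT] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA* (2012).

[S] A. Smith. A Gibbs sampler on the $n$-simplex. *Ann. Appl. Probab.* 24 (2014).
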